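# A Short Proof of a Corrected Loss Bound for Blacklisting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a shared service profits from honest agents, pays for malicious ones, and must decide from noisy signals whom to expel. Dimitrakakis and Mitrokotsa proposed the HiPER algorithm for this task and stated a bound on its worst-case expected loss. We show that their theorem is false as stated, because the algorithm may wait too long before its first test. We then give a short proof of a corrected theorem. If the waiting period is capped, the same bound holds with the same tuning, for all admissible parameters. For the unmodified algorithm, we determine up to a constant factor the range in which the bound holds. The proof uses one quadratic potential and Hoeffding's inequality.

## I. Introduction

We consider the problem of deciding when to *blacklist* a node whose type is hidden. A malicious node costs something at every step that it stays, while an honest node that is expelled yields no further profit. The HiPER algorithm of Dimitrakakis and Mitrokotsa [1] first waits for a fixed period. It then removes the node as soon as its average signal is close to the mean signal of malicious nodes. Theorem 1 of [1] asserts that, with suitable tuning, the expected loss is at most an explicit quantity $\mathcal L_1$.

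We should stress that **this theorem cannot be proved in its stated generality, since it has counterexamples**. The waiting period alone can cost more than $\mathcal L_1$. We prove the bound for all admissible parameters after a change to that period, and under an explicit condition with no change at all.

The rest of this section covers earlier work and our contributions. Sections II and III fix the notation and the loss. Section IV gives the algorithm, the corrected theorem and a counterexample, and Section V concludes. The two lemmas are proved in the appendix.

### A. Background

The model, the algorithm and the split of the analysis by node type come from [1]. All our statements refer to the arXiv text. We have not checked them against the later journal version [2], and we know of no other proof or correction.

The argument in [1] treats honest nodes by estimating a series over removal and departure times. For malicious nodes it uses a geometric bound on the distribution of the removal time. That bound ignores the waiting period, and it multiplies the error probabilities of dependent tests. Appendix B shows that it fails even when there is no waiting period.

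The removal time is a passage time of a random walk through a square-root boundary. The study of such times goes back to Blackwell and Freedman [3], and their treatment through second moments of stopped sums to Chow, Robbins and Teicher [4]. For identically distributed steps, Denisov *et al.* [5] obtain polynomial tail asymptotics with the help of spatially shifted supermartingales. Our potential is an elementary instance of these ideas, although we need none of these results.

### B. Our contributions

Our first contribution is to remove the analysis of honest nodes. The inequality that [1] derives for them holds for *every* policy, by a one-line argument.

Our second contribution is a valid bound for malicious nodes, tight up to a factor of 17. Shifting the walk by its largest possible downward step keeps a quadratic potential nonnegative up to and including the removal time. No overshoot estimate or tail bound for that time is then needed. This step is longer than the invalid one it replaces, but it is the only substantial step in the proof.

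## II. Preliminaries

Nodes are handled separately, so we fix one. It is either malicious ($\mathcal Q$) or honest ($\mathcal U$). Each step in the network costs $\ell_{\mathcal Q}>0$ in the first case and earns $g_{\mathcal U}>0$ in the second. The operator removes the node at a time $N\le\infty$. An honest node leaves by itself at a geometric time $H\ge1$ with mean $1/\lambda$, where $0<\lambda\le1$.

**Assumption 1.** *The type of the node is fixed and unknown to the operator.*

**Assumption 2.** *Given the type, the signals $x_1,x_2,\ldots\in[0,1]$ are independent. Each has mean $q$ for a malicious node and mean $u$ for an honest one, and $\Delta\triangleq|u-q|>0$.*

The signals need not be identically distributed. We write $\theta_t$ for the average of the first $t$ signals.

## III. The loss model

Loss is measured against an oracle that removes malicious nodes at time $0$ and never removes honest ones. Thus
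$$
L=\begin{cases}
\ell_{\mathcal Q}N, & \text{for a malicious node},\\
g_{\mathcal U}\,(H-\min\{H,N\}), & \text{for an honest node}.
\end{cases}\tag{1}
$$
The *worst-case expected loss* is
$$
W\triangleq\max\{\mathbb E[L\mid\mathcal Q],\ \mathbb E[L\mid\mathcal U]\}.
$$
An upper bound on $\mathbb EL$ holds for every prior on the type exactly when it holds for $W$. The bound and the tuning proposed in [1] are
$$
\mathcal L_1\triangleq\frac{g_{\mathcal U}(\Delta^2+2)}{\lambda(\Delta^2+2\lambda)},
\qquad
\delta=1-\sqrt{\ell_{\mathcal Q}/\mathcal L_1}.\tag{2}
$$
We call the parameters *admissible* if $\ell_{\mathcal Q}<\mathcal L_1$. Otherwise (2) gives $\delta\le0$, and the algorithm is undefined.

## IV. The HiPER algorithm

We make the time $m$ of the first test a parameter. For $\delta\in(0,1)$, put
$$
a\triangleq\tfrac12\ln(2/\delta)>\tfrac12\ln2>\tfrac13 .
$$

> **Algorithm 1.** *Parameters:* $\delta$, $q$ and an integer $m\ge1$.
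> Remove the node at the first time $t\ge m$ at which $|\theta_t-q|<\sqrt{a/t}$.

HiPER tests only when $t>a/\Delta^2$, so it is Algorithm 1 with
$$
m=m_0\triangleq\lfloor a/\Delta^2\rfloor+1 .
$$
Theorem 1 of [1] claims that $W\le\mathcal L_1$ for this $m$ and the tuning (2). We bound the loss for each type in turn and then combine the bounds.

**Lemma 1.** *For every $\delta\in(0,1)$ and $m\ge1$, Algorithm 1 satisfies*
$$
m\,\ell_{\mathcal Q}\ \le\ \mathbb E[L\mid\mathcal Q]\ \le\ m\,\ell_{\mathcal Q}\min\Big\{17,\ \frac1{(1-\delta)^2}\Big\}.
$$

Appendix A contains the proof. The corresponding bound in [1] is $\ell_{\mathcal Q}/(1-\delta)^2$, which lacks the factor $m$.

**Lemma 2.** *Every policy satisfies $\mathbb E[L\mid\mathcal U]\le g_{\mathcal U}/\lambda\le\mathcal L_1$.*

This is also proved in Appendix A. It shows that only malicious nodes can break the bound.

**Theorem 1.** *Let the parameters be admissible, choose $\delta$ by (2), and set*
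$$
m^*\triangleq\max\Big\{1,\Big\lfloor\frac{\mathcal L_1}{17\,\ell_{\mathcal Q}}\Big\rfloor\Big\},
\qquad
\rho\triangleq\frac{\Delta^2\mathcal L_1}{\ell_{\mathcal Q}} .
$$

*(a) For every $m\le m^*$, and in particular for the capped waiting period $m=\min\{m_0,m^*\}$, Algorithm 1 satisfies*
$$
W\le\mathcal L_1=\frac{g_{\mathcal U}(\Delta^2+2)}{\lambda(\Delta^2+2\lambda)}.
$$

*(b) Unmodified HiPER always satisfies $W\le\max\{g_{\mathcal U}/\lambda,\ 17m_0\ell_{\mathcal Q}\}$. If $\rho\ge26$, it satisfies $W\le\mathcal L_1$.*

*(c) If $\rho\le1/3$, unmodified HiPER has $W>\mathcal L_1$. This holds for all signal distributions, and also for every other choice of $\delta\in(0,1)$.*

*Proof.* Lemma 2 covers honest nodes in (a) and (b).

(a) If $m=1$, Lemma 1 gives $\mathbb E[L\mid\mathcal Q]\le\ell_{\mathcal Q}/(1-\delta)^2=\mathcal L_1$. If $1<m\le m^*$, it gives $\mathbb E[L\mid\mathcal Q]\le17m\ell_{\mathcal Q}\le\mathcal L_1$.

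(b) The first claim follows from Lemma 1. If $\rho\ge26$, then $\mathcal L_1/\ell_{\mathcal Q}\ge26$, so $\delta>4/5>2/e$ and $a<1/2$. Hence $m_0\le3/(2\Delta^2)$, and $17m_0\ell_{\mathcal Q}\le26\,\ell_{\mathcal Q}/\Delta^2\le\mathcal L_1$.

(c) We always have $N\ge m_0>1/(3\Delta^2)$. A malicious node therefore costs more than $\ell_{\mathcal Q}/(3\Delta^2)\ge\mathcal L_1$. ∎

For a concrete counterexample, take $g_{\mathcal U}=1$, $\ell_{\mathcal Q}=3$, $\lambda=1/2$ and $\Delta=1/10$. Then $\mathcal L_1=402/101$ lies between $3$ and $4$, so the parameters are admissible. HiPER keeps a malicious node for more than $100/3$ steps, and so loses more than $100$. Allowing malicious nodes to leave at time $H$ as well would not save the bound, since the loss would still be at least $3\,\mathbb E\min\{H,2\}=4.5$.

The failure also occurs at small departure rates. For any $\lambda<1$ and $g_{\mathcal U}=\ell_{\mathcal Q}=1$ we have $1<\mathcal L_1\le\lambda^{-2}$, so part (c) applies whenever $\Delta\le\lambda/2$.

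## V. Conclusion

The expected time that HiPER spends on a malicious node is within a factor of 17 of the time of its first test. Consequently, the bound stated in [1] is true when $\rho\ge26$ and false when $\rho\le1/3$. We have not located the exact boundary between these ranges. Capping the waiting period restores the bound for all admissible parameters.

The bound $\mathcal L_1$ does not by itself certify near-optimality. By Lemma 2, it is also met by the policy that removes every node at time $0$. A sharper guarantee would have to push the loss on honest nodes below $g_{\mathcal U}/\lambda$.

## Appendix A. Proofs

*Proof of Lemma 1.* All expectations are for a malicious node, and $\mathbb E[Z;A]$ means $\mathbb E[Z\mathbf 1_A]$. With $S_t\triangleq\sum_{k=1}^t(x_k-q)$, the removal time is
$$
N=\inf\{t\ge m:\ |S_t|<\sqrt{at}\}.
$$
The lower bound follows from $N\ge m$. For the upper bound, define
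$$
A\triangleq\{S_m\ge\sqrt{am}\},
\qquad
Y_t\triangleq(S_t+q)^2-a(t-1).
$$

*The potential stays nonnegative.* The walk has steps of size at most $1$, and $\sqrt{at}>1/2$ for $t\ge1$, so it cannot jump across the removal interval. On $A$ we therefore have $N>m$, and $S_t\ge\sqrt{at}$ for $m\le t<N$. Thus, for every finite $t$ with $m<t\le N$,
$$
S_t+q=S_{t-1}+x_t\ge\sqrt{a(t-1)},
$$
which gives $Y_t\ge0$.

*The potential drifts down.* We have
$$
Y_{t+1}-Y_t=2(S_t+q)(x_{t+1}-q)+(x_{t+1}-q)^2-a .
$$
Since $\operatorname{Var}x_{t+1}\le q(1-q)\le\frac14$, this increment has conditional mean at most $-(a-\frac14)$ given $x_1,\ldots,x_t$. For $t\ge m$, these signals determine the event $A\cap\{N>t\}$. Fix $n>m$, multiply the increment by the indicator of this event, and sum over $m\le t<n$. Taking expectations gives
$$
0\le\mathbb E[Y_{\min\{N,n\}};A]\le\mathbb E[Y_m;A]-(a-\tfrac14)\,\mathbb E[\min\{N,n\}-m;A].
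$$
By monotone convergence,
$$
(a-\tfrac14)\,\mathbb E[N-m;A]\le\mathbb E[Y_m;A].\tag{3}
$$

*The potential starts small.* On $A$ we have $\sqrt{am}\le S_m\le m(1-q)$, and so $a\le m(1-q)^2$. Therefore
$$
Y_m-(S_m^2-am)=q^2+2qS_m+a\le m\big(q+(1-q)\big)^2=m .
$$
Hoeffding's inequality (Lemma 3) gives $\mathbb P(S_m\ge\sqrt{am+y})\le\frac\delta2e^{-2y/m}$ for $y\ge0$. Hence
$$
\mathbb E[Y_m;A]\le m\,\mathbb P(A)+\mathbb E[S_m^2-am;A]
\le\frac{m\delta}2+\int_0^\infty\frac\delta2e^{-2y/m}\,dy=\frac{3m\delta}4.\tag{4}
$$

Replacing $x_t$ by $1-x_t$ and $q$ by $1-q$ negates the walk and preserves $N$. So the bound on $\mathbb E[N-m;A]$ given by (3) and (4) also holds with $\{S_m\le-\sqrt{am}\}$ in place of $A$. Outside these two events $N=m$. Adding the two bounds yields
$$
\frac{\mathbb EN}{m}\le1+\frac{6\delta}{4a-1}.\tag{5}
$$

Since $4a-1>2\ln2-1>3/8$, the right side of (5) is less than $17$. Also, $\ln z\le z-1$ gives
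$$
2a=\ln3-\ln(3\delta/2)\ge2-3\delta/2,
$$
that is, $4a-1\ge3(1-\delta)$. So the right side of (5) is at most $(1+\delta)/(1-\delta)\le(1-\delta)^{-2}$. Multiplying by $m\ell_{\mathcal Q}$ finishes the proof. ∎

*Proof of Lemma 2.* By (1), $L\le g_{\mathcal U}H$, which has mean $g_{\mathcal U}/\lambda$. This is at most $\mathcal L_1$ because $\lambda\le1$. ∎

## Appendix B. Additional results

The only external result used for Theorem 1 is the following.

**Lemma 3 (Hoeffding [6]).** *If $x_1,\ldots,x_m\in[0,1]$ are independent and $s>0$, then*
$$
\mathbb P\Big(\sum_{k=1}^m(x_k-\mathbb Ex_k)\ge s\Big)\le e^{-2s^2/m}.
$$

**Remark.** The proof in [1] uses the estimate $\mathbb P(N=t\mid\mathcal Q)\le\delta^{t-1}$. This is false even for $m=1$, so it cannot replace the argument above.

Take $\delta=1/2$ and Bernoulli signals with $q=1/10$, so that $\sqrt a<0.9$. Let $n$ be large and $k=\lceil3\sqrt n\rceil$. With probability $10^{-k}$, the first $k$ signals all equal $1$. In that case the node survives the first $k$ tests, and $S_k>2\sqrt n$.

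Kolmogorov's maximal inequality gives
$$
\mathbb P\Big(\max_{k<t\le n}|S_t-S_k|\ge\sqrt n\Big)\le\frac{\operatorname{Var}(S_n-S_k)}{n}\le\frac14,
$$
and this event is independent of the first $k$ signals. If those signals equal $1$ and the event does not occur, then $S_t>\sqrt n>\sqrt{at}$ for $k<t\le n$. Hence
$$
\mathbb P(N>n\mid\mathcal Q)\ge\tfrac34\,10^{-\lceil3\sqrt n\rceil}.
$$
For large $n$ this exceeds the bound $2^{1-n}$ that the geometric estimate would give.
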